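# Typical VC entropy and the satisfiability transition for small object manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the inputs of a linear classifier are extended objects that must be labelled coherently, mean-field arguments predict that the Vapnik–Chervonenkis (VC) entropy rises, falls, and ends at a satisfiability transition. We compute rigorously the entropy of a typical sample near and beyond its maximum, and the position of the transition. The results hold for uniformly rotated convex objects of a fixed shape, simplexes included, and for margin learning, when the dimension tends to infinity and the size of the objects, or the margin, is small. Let $\epsilon$ be the probability that a random hyperplane cuts an object, and let $L\sim\log(1/\epsilon)$ solve $L-\log L=1+\log(1/\epsilon)$. For simplexes with $k\ge2$ vertices the critical load is $[L-(c+o(1))L^{1-k}]/\epsilon$, with an explicit $c>0$. The first term is the mean-field prediction and the second is its leading error. For margin learning we locate the transition to all orders in the margin, together with the first correction beyond all orders.

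## I. INTRODUCTION

Cover's theorem [1] counts the labellings of $p$ points in $\mathbb R^n$ that a hyperplane can realize. If the points are replaced by objects that the hyperplane may not cut [2, 3], this number becomes random and can vanish. Pastore, Rotondo, Erba and Gherardi [4] (see also [5]) studied its mean for simplexes through a mean-field recurrence. They found that it is nonmonotonic in the load $\alpha=p/n$, and identified the load where it starts to be exponentially small with a SAT–UNSAT transition. For doublets and for margin learning they also derived a one-step replica symmetry breaking (1RSB) formula, which contains a free parameter.

A mean can be dominated by rare samples, so these computations leave the typical behavior open. Pastore [6] later argued, within replica theory, that the transition lies in a phase with full replica symmetry breaking.

The closest rigorous work concerns the nonconvex spherical perceptron. Stojnic [7] bounded its capacity with an exponential form of Gordon's inequality. Montanari, Zhong and Zhou [8] combined this method with a second moment, and found the capacity to leading order at large negative margin. Altschuler [9] proved concentration for general random feasibility problems. Two recent preprints give a variational formula for the free energy with a bounded continuous single-pattern potential [10], and a sharp threshold at margin $-1$ [11]. We do not use these two results.

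Our aim is an explicit answer for small objects, accurate enough to resolve the difference between the typical and the mean-field behavior. For example, for doublets with overlap $\rho\to1$ we prove that the transition occurs at

$$\alpha=\frac1\epsilon\Big(L-\frac{4+o(1)}{\pi^2L}\Big),\qquad \epsilon=\frac{\arccos\rho}{\pi},\tag{1}$$

whereas the equation of [4] gives $L/\epsilon+O(L)$.

Our upper bound adapts the method of [7, 8, 12] to fractional moments of the number of dichotomies. The main new ingredient is the lower bound. We plant a classifier together with the forces that the objects exert on it, and reduce the second moment to an inequality for mutual information. The strategy has precedents in the sharp asymptotics for discrete satisfiability problems [13], in Subag's second moment for critical points [14], and in Frieze's use of concentration [15].

Section II defines the models and states the results. Sections III and IV prove the upper and lower bounds, and Sec. V discusses their scope. Two computations are left to the appendices.

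## II. THE VC ENTROPY OF STRUCTURED DATA

### A. Models of data structure

Let $O_1,\dots,O_p$ be independent, uniformly distributed $k\times n$ matrices with orthonormal rows, and put $D=k-1$. The *field* of a unit vector $w$ on object $\mu$ is $h=(x,v)=\sqrt n\,O_\mu w\in\mathbb R\times\mathbb R^D$. We say that $w$ gives the object the label $\sigma=\pm1$ if

$$\sigma\,(x-x_0(v))>\kappa(v).\tag{2}$$

The functions $x_0$ and $\kappa$ depend on a *shape* and a *size* $t>0$.

*Solid objects.* The shape is a compact convex set $B\subset\mathbb R^D$, $D\ge1$, with the origin in its interior. The object is $\{O_\mu^T(1,tb):b\in B\}$, so $x_0\pm\kappa$ are the maximum and minimum of $-t\,b\cdot v$ over $B$. Thus $\kappa=tW/2$, where the width $W(v)=\max_{b,b'\in B}(b-b')\cdot v$ is a norm. If $B$ is a simplex, this is the simplex learning of [4] with $k$ points per multiplet.

*Margin learning.* Here $D=0$, $x_0=0$, $\kappa=t$ and $W=2$.

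In both cases $\kappa$ is even, $x_0$ is odd, and $|x_0|\le\kappa$. We write $x_\sigma=x_0+\sigma\kappa$.

Let $N$ be the number of $\boldsymbol\sigma\in\{\pm1\}^p$ realized by some $w$. The VC entropy is $\log N$, and the sample is satisfiable if $N\ge1$. The abbreviation "whp" means with probability tending to one as $n\to\infty$ and $p/n\to\alpha$, at fixed $t$.

In single-object averages, $h$ is standard Gaussian unless another law is indicated. We write $\phi$ for the standard Gaussian density in any dimension. Define

$$\epsilon=\mathbb P(|x-x_0|\le\kappa)=\sqrt{2/\pi}\;\mathbb E\kappa\,(1+O(t^2)),$$

and let $L$ be the larger root of $L-\log L=1+\log(1/\epsilon)$.

### B. The mean-field entropy

For $z>0$ and $0<m\le1$ put

$$d_\sigma(h)=\big(\kappa-\sigma(x-x_0)\big)_+,\qquad f_\sigma=e^{-d_\sigma^2/2z^2},\qquad [f]_m=\big(f_+^{1/m}+f_-^{1/m}\big)^m,$$

and let $[f]_0=\max(f_+,f_-)$. Define

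$$\Theta_m(z)=\mathbb E[f]_m,\qquad \Phi_m(z)=\alpha\log\Theta_m(z)+\tfrac12\log(1+z^{-2}),\qquad \Sigma(\alpha)=\min_{1/2\le\alpha z\le2}\Phi_1(z).$$

For margin learning, with $\bar z=z/\sqrt{1+z^2}$,

$$\Theta_1(z)=\operatorname{erfc}(t/\sqrt2)+\bar z\,e^{-t^2(1-\bar z^2)/2}\operatorname{erfc}(-t\bar z/\sqrt2).$$

Lemma 1 below shows that, for loads of order between $1/\epsilon$ and $L/\epsilon$,

$$\Sigma(\alpha)=1+\log\alpha-\epsilon\alpha+O(\epsilon L).\tag{3}$$

The entropy density predicted in [4] is $(\alpha+1)\log(\alpha+1)-\alpha\log\alpha+(\alpha-1)\log\theta_0^k+\log\theta_1^k$. For regular simplexes $\theta_0^k=1-\epsilon$ and $\theta^k_1=1-O(\epsilon^2)$, so this prediction also has the expansion (3). We therefore call $\Sigma$ the mean-field entropy.

### C. Typical entropy and transition point

Let $T_0=\sqrt{\pi/2}\,L\,W(v)/\mathbb EW$ and $\varphi_\pm(u)=e^{-(T_0\mp u)_+^2/2}$. The corrections to mean field are governed by

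$$\Delta_m=\mathbb E\int_{\mathbb R}\big(\varphi_++\varphi_--[\varphi]_m\big)\frac{du}{\sqrt{2\pi}},\qquad \Delta=\Delta_0=\mathbb E\operatorname{erfc}\Big(\frac{\sqrt\pi\,L\,W(v)}{2\,\mathbb EW}\Big).$$

The function $\Delta_m$ decreases from $\Delta$ at $m=0$ to zero at $m=1$. When $\Sigma(\alpha)>\Delta$, set

$$S(\alpha)=\min_{0<m\le1}\frac{\Sigma(\alpha)-\Delta_m}{m}.\tag{4}$$

Comparison with $m=1$ shows that the minimum is attained at some $m\ge1-\Delta/\Sigma$. In particular $S$ is continuous.

**Theorem 1.** *Fix a solid shape, or margin learning, and fix $\eta\in(0,1)$. There is $t_0>0$ such that the following hold for all $t<t_0$ and $\alpha\ge\eta/\epsilon$.*

*(i) If $\Sigma(\alpha)\ge(1+\eta)\Delta$, then whp $N\ge1$ and $|n^{-1}\log N-S(\alpha)|\le\eta\Delta$.*

*(ii) If $\Sigma(\alpha)\le(1-\eta)\Delta$, then whp $N=0$.*

*(iii) For margin learning with $\epsilon\alpha\le L-1$, $n^{-1}\log N\to\Sigma(\alpha)$ in probability.*

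Let $\alpha_-$ be the supremum of the loads that are satisfiable whp, and $\alpha_+\ge\alpha_-$ the infimum of those that are unsatisfiable whp.

**Corollary 1.** *Fix the shape and let $t\to0$. Then $\Sigma$ has a unique zero $\alpha_0=L/\epsilon+O(L)$ in $[1/\epsilon,\infty)$, and*

$$\alpha_\pm=\alpha_0-(1+o(1))\,\Delta/\epsilon .$$

*For margin learning, $\Delta=\operatorname{erfc}(\sqrt\pi L/2)$ is smaller than every power of $t$. For a solid shape,*

$$\epsilon\alpha_\pm=L-\frac{c_B+o(1)}{L^{D}},\qquad c_B=\Big(\frac{\mathbb EW}{\pi}\Big)^{D}\operatorname{vol}\{W\le1\}\;\mathbb E|x|^D.\tag{5}$$

A segment has $c_B=4/\pi^2$, which gives (1). An equilateral triangle has $c_B=9\sqrt3/\pi^3$.

### D. Asymptotics for a single object

Constants $c,C>0$ may depend on the shape and on $\eta$. The symbols $o(n)$, $o(\sqrt n)$ and $o_n(1)$ refer to $n\to\infty$. All other asymptotic notation refers to $t\to0$, uniformly in the remaining parameters.

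Put $\tau=\log^{-3}(1/\Delta)$. We have $\Delta\asymp L^{-D}$ for solid shapes (Appendix A) and $\log(1/\Delta)\asymp L^2$ for margin learning. Hence $\tau\ge cL^{-6}$, and positive powers of $\Delta$ and of $\epsilon L$ are negligible against every power of $\tau$.

We call $|\epsilon\alpha-L|\le\tau$ the *window*. At its upper end and beyond, $\Sigma<0$, because $\Theta_1(z)\le1-\epsilon+z$ by Lemma 1(a). Adding objects preserves unsatisfiability, so from now on we assume $\eta\le\epsilon\alpha\le L+\tau$.

Write $T=\kappa(v)/z$, $u=(x-x_0)/z$ and $\delta=\mathbb E\operatorname{erfc}(T/\sqrt2)$. Then $f_{\min}=\min_\sigma f_\sigma=e^{-(T+|u|)^2/2}$.

Let $P_\sigma=f_\sigma^{1/m}/(f_+^{1/m}+f_-^{1/m})$, and let $H(P)$ be the Shannon entropy of $(P_+,P_-)$. From $P_{\min}\le(f_{\min}/f_{\max})^{1/m}$ and $H(P)\le2\sqrt{P_{\min}}$ we get

$$[f]_mP_\sigma=f_\sigma P_\sigma^{1-m},\qquad 0\le f_\sigma(1-P_\sigma^{1-m})\le f_{\min},\tag{6}$$

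$$\partial_m[f]_m=[f]_mH(P)\le\begin{cases}4f_{\min},&m\le1/2,\\ 4\sqrt{f_{\min}},&m\le1.\end{cases}\tag{7}$$

**Lemma 1.** *Let $1/2\le\alpha z\le2$.*

*(a) For $j=0,2,4$,*
$$I_j:=\sum_\sigma\mathbb E\big[(d_\sigma/z)^jf_\sigma;\,d_\sigma>0\big]=z\big(\mathbb E|x|^j+O(\epsilon^2)\big).$$
*The relation $\Theta_1=1-\epsilon+I_0\le1-\epsilon+z$ holds for every $z>0$. Equation (3) holds, and a minimizer $z_*$ defining $\Sigma$ satisfies $\alpha z_*=1+O(\sqrt{\epsilon L})$.*

*(b) Suppose $\epsilon\alpha\ge L/2$, and put $E(\chi)=\mathbb E(1+T)^3e^{-T^2/2\chi^2}$. Then $\delta\le E(2)\le\Delta^c$ and $\tau E(1+\tau)=o(\delta)$. Moreover $\mathbb Ee^{-b^2T^2}$ is at most $C/(bL)$ for $b>0$, and at most $C\delta/b$ for $b\ge1$.*

*(c) In the window, if $|\alpha z-1|\le\tau$, then $\delta\sim\Delta$ and $\Phi_m(z)=\Phi_1(z)-\Delta_m+o(\Delta)$ for $0\le m\le1$.*

The proof is in Appendix A.

Integrating (7) gives $\Delta_m\ge(1-4m)\Delta$ for $m\le1/2$. It also gives $\Delta_m\le C(1-m)\mathbb Ee^{-T_0^2/4}\le(1-m)\Delta^c$. Below the window $\Sigma\ge\tau/2$ by (3), and therefore $S=\Sigma$ there.

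In the window, $\Sigma$ is a minimum of affine functions of $\alpha$ with slopes $\log\Theta_1(z)=-(1+o(1))\epsilon$. Corollary 1 thus follows from Theorem 1, from (3), and from the asymptotics $\Delta\sim c_BL^{-D}$ proved in Appendix A.

## III. GAUSSIAN COMPARISON APPROACH

### A. Fractional moments

Let $G$ be a standard Gaussian $kp\times n$ matrix with $k\times n$ blocks $G_\mu$. We may take $\sqrt n\,O_\mu=A_\mu G_\mu$ with $A_\mu=(G_\mu G_\mu^T/n)^{-1/2}$. Then $\max_\mu\|A_\mu-I\|\to0$ in probability. Define

$$K_{\boldsymbol\sigma}=\prod_\mu\{h:d_{\sigma_\mu}(h)=0\},\qquad \mathcal D_{\boldsymbol\sigma}=\min_{|w|=1}\operatorname{dist}(Gw,K_{\boldsymbol\sigma}).$$

Since $\|G\|=O(\sqrt n)$ whp, all realized dichotomies have $\mathcal D_{\boldsymbol\sigma}=o(\sqrt n)$ whp, uniformly in $\boldsymbol\sigma$.

We use Gordon's inequality [12] in the following form. Let $X_{ij},Y_{ij}$ be centered Gaussian arrays with $\mathbb EX_{ij}X_{i'j'}\le\mathbb EY_{ij}Y_{i'j'}$, and with equality when $i=i'$. Then, for any constants $\psi_{ij}$, the variable $\min_i\max_j(Y_{ij}+\psi_{ij})$ stochastically dominates $\min_i\max_j(X_{ij}+\psi_{ij})$.

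Take $i=(w,y,\boldsymbol\sigma)$ with $y\in K_{\boldsymbol\sigma}$, and let $j$ be a unit vector $e$. Compare $Y=e^TGw+g_0$ with $X=e\cdot g+w\cdot g'$, where $g_0,g,g'$ are independent standard Gaussians. By finite approximation, for any numbers $a_{\boldsymbol\sigma}$,

$$g_0+\min_{\boldsymbol\sigma}(\mathcal D_{\boldsymbol\sigma}+a_{\boldsymbol\sigma})\ \succeq\ \min_{\boldsymbol\sigma}\big(\operatorname{dist}(g,K_{\boldsymbol\sigma})+a_{\boldsymbol\sigma}\big)-|g'|.$$

Apply $x\mapsto e^{-\beta\sqrt n\,x}$ with $\beta>0$. Choose $e^{-\beta\sqrt n\,a_{\boldsymbol\sigma}}=\mathcal E_{\boldsymbol\sigma}^{-m}$, with independent standard exponential variables $\mathcal E_{\boldsymbol\sigma}$. For $m<1$ and positive $c_{\boldsymbol\sigma}$, one has $\mathbb E\max c_{\boldsymbol\sigma}\mathcal E_{\boldsymbol\sigma}^{-m}=\Gamma(1-m)(\sum c_{\boldsymbol\sigma}^{1/m})^m$. Hence, for $m<1$ and by continuity for $m=1$,

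$$\mathbb E\Big(\sum_{\boldsymbol\sigma}e^{-\beta\sqrt n\,\mathcal D_{\boldsymbol\sigma}/m}\Big)^m\le e^{-n\beta^2/2}\,\mathbb Ee^{\beta\sqrt n|g'|}\;\mathbb E\Big(\sum_{\boldsymbol\sigma}e^{-\beta\sqrt n\operatorname{dist}(g,K_{\boldsymbol\sigma})/m}\Big)^m.\tag{8}$$

Set $x_*=\sqrt{1+z_*^{-2}}$ and $\beta=x_*-1/x_*$, so that $\beta^2z_*^2=1/(1+z_*^2)$. Since $2\sqrt n|g'|\le|g'|^2/x_*+nx_*$, the product of the first two factors on the right of (8) is at most $x_*^ne^{n\beta^2z_*^2/2}$.

The functions $d_\sigma$ are $\Lambda$-Lipschitz, with $\Lambda=1+O(\epsilon^2)$ for solid shapes and $\Lambda=1$ for margin learning. Thus $\operatorname{dist}(g,K_{\boldsymbol\sigma})\ge d/\Lambda$, where $d^2=\sum_\mu d_{\sigma_\mu}(g_\mu)^2$. Now write

$$\frac{\beta\sqrt n\,d}{\Lambda}=\inf_{z>0}\Big(\frac{d^2}{2z^2}+\frac{n\beta^2z^2}{2\Lambda^2}\Big).$$

Restricting $z^2$ to positive multiples of $1/n$ costs at most $\beta^2/2$. At fixed $z$ the sum over $\boldsymbol\sigma$ factorizes. By subadditivity of the $m$-th power, the last factor in (8) is at most $e^{\beta^2/2}\sum_z e^{-n\beta^2z^2/2\Lambda^2}\Theta_m(z)^p$.

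Since $\Theta_m\le2$, only $O(n)$ terms of this sum matter. Markov's inequality gives, whp,

$$N^m\le e^{n\sup_zU_m(z)+o(n)},\qquad U_m(z)=\alpha\log\Theta_m(z)+\log x_*-\frac{\beta^2}2\Big(\frac{z^2}{\Lambda^2}-z_*^2\Big).\tag{9}$$

### B. Upper bounds on the entropy and on the transition point

From $\Theta_m\le1-\epsilon+z$ and Lemma 1(a),

$$U_m(z)\le\Sigma-\tfrac14(z/z_*-1)^2+C\epsilon L .$$

This is below $\Sigma-\Delta$ when $|z/z_*-1|\ge\tau/2$.

On the remaining interval, $\Theta_1$ is concave as a function of $z^2$: its second derivative is $z^{-4}(I_4/4-I_2)<0$. So $U_1$, with $\Lambda$ replaced by $1$, is concave in $z^2$ there. At $z_*$ it has value $\Sigma$ and derivative $\Phi_1'(z_*)=0$. We conclude that

$$\sup U_1\le\Sigma+C(\Lambda-1)=\Sigma+o(\Delta).$$

In the window, Lemma 1(c) gives in addition $\sup U_m\le\Sigma-\Delta_m+o(\Delta)$.

Below the window, take $m=1$ in (9). This proves the upper bounds in (i) and (iii) there. In the window, take the minimizer in (4), which is at least $\eta/2$, to get the upper bound in (i). Under the hypothesis of (ii), take $m=\eta/8$. The exponent in (9) is then negative, so $N=0$ whp.

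## IV. TWO-REPLICA APPROACH

We now assume $\Sigma\ge(1+\eta)\Delta$ and prove the lower bounds.

Throughout this section we replace $\kappa$ by $\kappa+\varsigma(1+|v|)$, with any fixed $0<\varsigma\le\epsilon^3\Delta$. The extra room is used in Sec. IV E. The quantities $\epsilon,\Delta,\delta,\Sigma,S$ keep their old values. Since $f_\sigma$ is $z^{-1}$-Lipschitz in $\kappa$, $\Phi_m$ changes by $O(\alpha^2\varsigma)=o(\Delta)$. The estimates of $I_j$ and those of Lemma 1(b) remain valid, by the same proofs.

### A. Planting fields and forces

Let $\nu$ be the law of $\omega=(h,\sigma)$ with density $\phi(h)f_\sigma P_\sigma^{1-m}/\Theta_m$. With $e_1$ the direction of $x$, decompose

$$h=y+\lambda,\qquad \lambda=z\ell\,e_1,\qquad \ell=-\sigma d_\sigma(h)/z .$$

Then $d_\sigma(y)=0$. We think of $y$ as a field and of $\lambda$ as a force, and call $\{\ell\ne0\}$ the set of *contacts*. Define

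$$J=\nu(\ell\neq0),\qquad \Pi=-\mathbb E_\nu\,\lambda\cdot y,\qquad H_0=-\mathbb E_\nu\log P_\sigma,\qquad S_\nu=\Phi_m+(1-m)\alpha H_0 .$$

On contacts, the density of $(\ell,v)$ is at most $Cze^{-\ell^2/2}\phi(v)$. After multiplication by $e^{y_1^2/4}$ it is still at most $Cze^{-\ell^2/3}\phi(v)$, because $y_1^2\le2x^2+2z^2\ell^2$.

We also have $-\lambda\cdot y=d_\sigma(\kappa+\sigma x_0)\ge0$, and

$$\Pi\asymp z^2\epsilon.\tag{10}$$

For the lower bound in (10), restrict to $1\le|v|\le2$, to $\sigma x_0\ge0$, and to $d_\sigma\le\min(z,\kappa)$, where $P_\sigma\ge1/2$. Here and below, conditions on $v$ are omitted for margin learning.

**Lemma 2.** *One can choose $m\in[c,1]$ and $z$ with $|\alpha z-1|\le\tau$ so that*

$$\alpha(J+\Pi)=1,\qquad \alpha\mathbb E_\nu\ell^2=1+o(1),\qquad S_\nu\ge S-\eta\Delta/2,\tag{11}$$

$$\Phi_m-m\alpha H_0\ge c\,\delta\ \text{ if }\epsilon\alpha\ge L/2,\qquad \Phi_m\ge L/3\ \text{ if }\epsilon\alpha<L/2.\tag{12}$$

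*Below the window one can take $m=1$, and then $S_\nu\ge\Sigma-C\alpha^2\varsigma$.*

*Proof.* Suppose that $m=1$ or that $\alpha$ is in the window. By (6) and Lemma 1, $J=z(1+O(\epsilon+\Delta))$ and $\mathbb E_\nu\ell^2=z(1+o(1))$. So $F_1=\alpha(J+\Pi)-1$ is negative at $\alpha z=1-\tau$ and positive at $\alpha z=1+\tau$.

Below the window, take $m=1$ and a zero of $F_1$. Then $S_\nu=\Phi_1\ge\Sigma-C\alpha^2\varsigma\ge\tau/3$. If $\epsilon\alpha<L/2$, (12) follows from (3). Otherwise it follows from $\delta+\alpha H_0\le CE(2)\le C\Delta^c$, where we used (7).

In the window, (7) gives $\alpha H_0\le5\Delta$ for $m\le1/2$. Let $m_0=\eta/20$ and

$$F_2=\min\{\Phi_m-m\alpha H_0-m_0\eta\Delta/4,\ 1-m\}.$$

By Lemma 1(c), $\Phi_m\ge\Sigma-\Delta_m-o(\Delta)\ge(\eta-o(1))\Delta$. Hence $F_2>0$ at $m=m_0$, while $F_2\le0$ at $m=1$. The Poincaré–Miranda theorem gives a common zero of the continuous functions $F_1,F_2$, and (12) holds there.

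If $m=1$ at this zero, then $S_\nu\ge\Sigma-o(\Delta)\ge S-o(\Delta)$. Otherwise $m\alpha H_0=\Phi_m-m_0\eta\Delta/4$, and $S_\nu\ge\alpha H_0\ge S-\eta\Delta/4-o(\Delta)$. ∎

Fix these parameters, and fix $\theta\in(0,1)$ with $1-\theta^2\le\epsilon^2$. We define a planted law $\mathbb Q$ in three steps.

1. Draw $w$ uniformly on the unit sphere.
2. Draw $\omega_1,\dots,\omega_p$ independently from $\nu$. Condition on the event that their empirical law is within $o_n(1)$ of $\nu$ in a metric for weak convergence, and that the empirical mean of $|y|^4+\ell^4$ is at most twice its expectation. The tolerance is chosen so that this event holds whp.
3. Stack the fields and forces into $y,\lambda\in\mathbb R^{kp}$, and let $V=\{aw^T+\lambda b^T:a\in\mathbb R^{kp},b\in\mathbb R^n\}$. Draw $G$ from the Gaussian law with mean $\sqrt\theta\,yw^T$ and covariance $I-\theta\,\mathsf P_V$, where $\mathsf P_V$ is the orthogonal projection onto $V$.

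Let $\mathcal L$ be the likelihood ratio of the resulting $G$ against the standard Gaussian law. Write $\mathcal L=\sum_{\boldsymbol\sigma}\mathcal L_{\boldsymbol\sigma}$ according to the planted labels.

### B. The two-replica exponent

Let $|q|<1$, and let $\pi$ be a coupling of $\omega,\omega'\sim\nu$ with finite mutual information $\mathcal I$. Put

$$\tilde q=\frac{\mathbb E_\pi\ell\ell'}{\mathbb E_\nu\ell^2},\quad s_0^2=1-q^2,\quad s^2=1-\theta^2q^2,\quad r^2=1-\theta^2\tilde q^2,\quad \chi=\frac{s_0}{r}\sqrt{1+z^{-2}} .$$

Define $h'_\chi=y'+\chi\lambda'$ and $\bar h=\theta qy+\theta^2\tilde q\chi\lambda$. For a fixed label, $h_\chi$ is the analogue of Minty's parametrization of a monotone graph [16]. Set

$$R_0=\frac{\mathbb E_\pi|y'-\theta qy|^2}{s^2},\qquad R_1=\frac{\mathbb E_\pi|h'_\chi-\bar h|^2}{s^2}+2\chi\Pi-(1+z^{-2})\mathbb E_\nu|\lambda|^2,$$

$$\Psi(q,\pi)=\log\frac{s_0}r-\alpha\mathcal I-k\alpha\log s+\frac\alpha2\big(\mathbb E_\nu|y|^2-\max(R_0,R_1)\big).$$

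Appendix B shows that

$$\mathbb E\mathcal L^2\le e^{n\sup\Psi+o(n)},\qquad \sum_{\boldsymbol\sigma}\mathbb E\mathcal L_{\boldsymbol\sigma}^2\le e^{n\sup'\Psi+o(n)},\tag{13}$$

where $\sup'$ is restricted to couplings with $\sigma=\sigma'$ almost surely.

Introduce a conditional entropy and a relative entropy:

$$\mathcal H=H(\sigma'\mid h'_\chi,\omega),\qquad \mathcal K=\mathbb E_\nu\,\mathrm{KL}\big(\operatorname{Law}(h'_\chi\mid\omega)\,\big\|\,\mathcal N(\bar h,s^2I)\big)\ge0 .$$

**Lemma 3.** *For all $q$ and $\pi$,*

$$\Psi\le-S_\nu-\alpha\Pi\,(\chi-1-\log\chi)+\alpha(\mathcal H-\mathcal K).\tag{14}$$

*Proof.* The map $(h,\sigma)\mapsto(h_\chi,\sigma)$ is a bijection, with Jacobian $\chi$ on contacts and $1$ elsewhere. The entropy of $(h'_\chi,\sigma')$ is therefore

$$J\log\chi+\log\Theta_m+\tfrac k2\log2\pi+\tfrac12\mathbb E_\nu|y|^2-\Pi+\tfrac12(1+z^{-2})\mathbb E_\nu|\lambda|^2+(1-m)H_0 .$$

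Its conditional entropy given $\omega$ is

$$\tfrac k2\log(2\pi s^2)+\frac{\mathbb E_\pi|h'_\chi-\bar h|^2}{2s^2}-\mathcal K+\mathcal H .$$

The difference is $\mathcal I$. Inserting it in $\Psi$, and bounding the maximum below by $R_1$, gives

$$\Psi\le-S_\nu+(1-\alpha J)\log\chi-\alpha\Pi(\chi-1)+\alpha(\mathcal H-\mathcal K).$$

Finally, $1-\alpha J=\alpha\Pi$ by (11). ∎

The middle term of (14) is nonpositive. If $\sigma=\sigma'$ then $\mathcal H=0$, so $\sup'\Psi\le-S_\nu$.

We next show that $\Psi\le0$ always. We distinguish $s\le K\epsilon$ from $s>K\epsilon$, where $K$ is a constant fixed in Sec. IV D.

### C. Nearby replicas

Let $s\le K\epsilon$ and $a=s/z\le CL$. Constants in this subsection may depend on $K$.

**Lemma 4.** *(a) For every $b>0$, $\ \alpha\mathcal H\le Ca^2b^2+C(1+1/b)\,\mathbb Ee^{-b^2T^2}$.*

*(b) For $\chi\le2$, $\ \alpha\mathcal H\le\alpha H_0+C(\chi-1)_+E(\chi)$.*

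*(c) If $\epsilon\alpha\ge L/2$ and $\chi\ge1+\tau$, then $\alpha\mathcal K\ge c\,a\,(1-1/\chi)^{5/2}$.*

*Proof.* For (a) and (b) we use the fact that $\mathcal H$ is at most the expected logarithmic loss of any rule that assigns probabilities to $\sigma'$ given $(h'_\chi,\omega)$. Write $T'=T(v')$.

(a) Put $\zeta_\pm=\mp d_\pm(h'_\chi)/z-\chi\tilde q\ell$, and assign probabilities proportional to $e^{-b^2\zeta_\pm^2}$. For the true label, $\zeta_{\sigma'}=\chi(\ell'-\tilde q\ell)$, so

$$\mathbb E_\pi\zeta_{\sigma'}^2\le\chi^2r^2\,\mathbb E_\nu\ell^2\le Ca^2z .$$

Also $|\zeta_+-\zeta_-|\ge Z:=2T'+(\sigma'(x'-x_{\sigma'}(v')))_+/z$, whence $\zeta_{-\sigma'}^2\ge Z^2/2-\zeta_{\sigma'}^2$. The loss is thus at most

$$\log\big(1+e^{2b^2\zeta_{\sigma'}^2-b^2Z^2/2}\big)\le2b^2\zeta_{\sigma'}^2+e^{-b^2Z^2/2}.$$

Contacts contribute at most $Cz\,\mathbb Ee^{-b^2T^2}$ to the mean of the last term. The other points contribute at most $C(z/b)\,\mathbb Ee^{-b^2T^2}$.

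(b) Assign the probabilities $P_\pm(h'_\chi)$. At $\chi=1$ the expected loss is $H_0$, and off contacts the loss does not depend on $\chi$. On a contact with $l=|\ell'|$ the loss is

$$\log(1+e^X),\qquad X=\frac{\chi^2l^2-(2T'-\chi l)_+^2}{2m}.$$

It increases with $\chi$, at rate at most $Cl\max(T',l)\min(1,e^X)$.

For $l\le T'/\chi$ we have $X\le-2T'(T'-\chi l)$, and so $e^{X-l^2/2}\le e^{-T'^2/2\chi^2}$. For $l>T'/\chi$ we use the Gaussian tail. Integrating against the contact density bounds the derivative of the expected loss by $CzE(\chi)$ on $1\le\chi\le2$. Since $E$ is increasing, (b) follows.

(c) The density of $h'_\chi$ has a jump, which a Gaussian convolution cannot reproduce. Let $\psi_1^2$ be that density, and let $\psi_2^2$ be the density of $\bar h+sg$, with $g$ an independent standard Gaussian. By convexity of relative entropy and the Hellinger bound, $\mathcal K\ge\int(\psi_1-\psi_2)^2$.

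At fixed $v$, the function $\log\psi_2^2+x^2/2s^2$ is convex in $x$. Hence for every $j>0$,

$$\psi_2(x)\le\tfrac12e^{j^2/4s^2}\big(\psi_2(x-j)+\psi_2(x+j)\big).\tag{15}$$

Let $\gamma=1-1/\chi\ge\tau/2$, and restrict to $1\le|v|\le2$, where $T\ge cL$. Take $j=c_0s\sqrt\gamma$, with $c_0\le1/4$ so small that $j\le\kappa(v)$. Put $\psi_0^2=\phi(0)\phi(v)/\Theta_m$, with $\phi(0)=(2\pi)^{-1/2}$. On the interval $(x_+-j,x_++2j)$ the contributions to $\psi_1^2/\psi_0^2$ are as follows.

- The label $+$ contributes $1+O(\epsilon^2+e^{-2T^2})=1+o(\gamma)$ to the right of $x_+$, and at most $1/\chi=1-\gamma$ to the left.
- The label $-$ contributes at most $\chi^{-1}e^{-T^2/2\chi^2}$. This is at most $e^{-T^2/8}$ for $\chi\le2$ and at most $1/T$ for $\chi>2$, hence $o(\gamma)$ in both cases.

For $x\in(x_+,x_++j)$, the function $\psi_1$ therefore violates (15) by at least $\psi_0\gamma/8$. So $|\psi_1-\psi_2|\ge c\psi_0\gamma$ at one of the points $x$, $x\pm j$. Integration over $x$ and $v$ gives $\mathcal K\ge cj\gamma^2=cs\gamma^{5/2}$. ∎

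If $\epsilon\alpha<L/2$, part (a) with $b=L^{-2/3}$ gives $\alpha\mathcal H\le CL^{2/3}$. Then $\Psi\le0$ by (12) and (14).

If $\epsilon\alpha\ge L/2$, we claim that

$$\alpha(\mathcal H-\mathcal K)\le\alpha H_0+o(\delta).\tag{16}$$

There are four cases, and each uses Lemma 1(b).

1. Let $\chi\le1+\tau$. Part (b) gives (16) directly.
2. Let $\chi>1+\tau$ and $a\le\tau^5$. Part (a) with $b=1/\tau$ gives $\alpha\mathcal H\le Ca\tau^3+C\tau\delta$, while $\alpha\mathcal K\ge ca\tau^{5/2}$.
3. Let $1+\tau<\chi\le2$ and $a>\tau^5$. Part (b) gives $\alpha(\mathcal H-H_0)\le C\Delta^c$, while $\alpha\mathcal K\ge c\tau^{15/2}$.
4. Let $\chi>2$ and $a>\tau^5$. Now $\alpha\mathcal K\ge ca$. If $a\le L^{-1/2}$, part (a) with $b=1$ gives $\alpha\mathcal H\le Ca^2+C\delta=o(a)$. Otherwise $b^2=1/(a\sqrt L)$ gives $\alpha\mathcal H\le Ca/\sqrt L$.

By (12), (14) and (16), $\Psi\le-(\Phi_m-m\alpha H_0)+o(\delta)\le0$.

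### D. Distant replicas

Let $s>K\epsilon$ with $K\ge2$. Constants in this subsection do not depend on $K$.

If $\chi\ge\epsilon^{-4}$, then (10), (14) and $\mathcal H\le\log2$ give $\Psi\le0$. Otherwise $r\ge\epsilon^5$, since $s_0^2\ge s^2-(1-\theta^2)\ge\epsilon^2$. We assume this from now on.

Put $q_1=\theta q$, and consider the Mehler kernel

$$\mathcal M(y,y')=s^{-k}\exp\Big(\frac{|y'|^2}2-\frac{|y'-q_1y|^2}{2s^2}\Big).$$

Write $\langle\cdot\rangle$ for the average under $\nu\otimes\nu$. The variational formula for relative entropy gives $\mathcal I\ge\mathbb E_\pi(\log\mathcal M+F)-\log\langle\mathcal Me^F\rangle$ for any test function $F$. Using $R_0$ in $\Psi$, we obtain

$$\Psi\le\log\frac sr-\alpha\mathbb E_\pi F+\alpha\big(\langle\mathcal M\rangle-1\big)+\alpha\langle\mathcal M(e^F-1)\rangle.\tag{17}$$

The kernel factorizes over coordinates. Its first factor is at most $s^{-1}e^{(y_1^2+y_1'^2)/4}$. The remaining factor, multiplied by $\phi(v)\phi(v')$, is a probability density with Gaussian marginals. So, for any function $\Xi(\ell,\ell')\ge0$,

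$$\langle\mathcal M\,\Xi;\ \ell\ell'\neq0\rangle\le\frac{Cz^2}s\iint\Xi\,e^{-(\ell^2+\ell'^2)/3}\,d\ell\,d\ell'.\tag{18}$$

Write the law of $y$ as $(\phi\,dy+\xi)/\Theta_m$. The signed measure $\xi$ has total mass $\Theta_m-1$. It consists of the contacts, the removed interval $(x_-,x_+)$, and a term bounded through (6). Hence the $v$-marginal of $e^{y_1^2/4}|\xi|$ has density at most $C(\kappa(v)+z)\phi(v)$. By the Cauchy–Schwarz inequality,

$$\Theta_m^2\langle\mathcal M\rangle=2\Theta_m-1+\iint\mathcal M\,d\xi\,d\xi\le\Theta_m^2+C\epsilon^2/s .$$

By Mehler's expansion in Hermite polynomials, $\langle\mathcal M\rangle-1$ and $\langle\mathcal M\ell\ell'\rangle$ are power series in $q_1$ with nonnegative coefficients. They converge for $|q_1|<1$ because $\mathbb E_\nu(1+|\ell|)e^{|y|^2/4}<\infty$. Both vanish at zero. The first is even and the second is odd, since $\nu$ is invariant under $\omega\mapsto-\omega$. Comparing with $q_1=1/2$ when $|q_1|<1/2$, we get

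$$\langle\mathcal M\rangle-1\le Cq_1^2\epsilon^2/s,\qquad|\langle\mathcal M\ell\ell'\rangle|\le C|q_1|z^2/s.\tag{19}$$

We now choose $F$ so as to cancel the term $-\log r$ in (17). Note that $z/s\le C/K$.

*Small force overlap, $|\tilde q|\le1/2$.* Take $F=\tilde q\ell\ell'$. Then $\alpha\mathbb E_\pi F=(1+o(1))\tilde q^2$, while $-\log r\le2\tilde q^2/3$. Apply (18) to

$$|e^F-1-F|\le\tilde q^2\ell^2\ell'^2e^{(\ell^2+\ell'^2)/4}.$$

Together with (19), this bounds the last term of (17) by $C(z/s)(q_1^2+\tilde q^2)$. For large $K$ the total coefficient of $\tilde q^2$ is negative.

*Large force overlap, $|\tilde q|>1/2$.* Let $J_2=\alpha\pi(\ell\ell'\neq0)$. Since $\mathbb E_\nu\ell^4\le Cz$, the Cauchy–Schwarz inequality gives $J_2\ge c$.

We also have $\alpha\mathbb E_\pi(\ell'-\tilde q\ell)^2\le2r^2$. Splitting at $|\ell'|=r^{2/3}$ gives

$$1-J_2=\alpha\Pi+\alpha\pi(\ell=0\ne\ell')\le C\epsilon^2+Cr^{2/3}.$$

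As $r\ge\epsilon^5$, it follows that $(1-J_2)\log(1/r)\le C$. With $K'>1$, take

$$F=\big[\log(K'/r)-(\ell'-\tilde q\ell)^2/r^2\big]\,\mathbf 1\{\ell\ell'\ne0\}.$$

By (18),

$$-\log r-\alpha\mathbb E_\pi F+\alpha\langle\mathcal M(e^F-1)\rangle\le C-c\log K'+CK'/K .$$

This is negative if we choose first $K'$ and then $K$ large.

In both cases (17) reduces to

$$\Psi\le\log s+CL\epsilon\,(1-s^2)/s .$$

For $s\ge\sqrt\epsilon$ this is nonpositive, because $\log s\le-(1-s^2)/2$. For $K\epsilon<s<\sqrt\epsilon$ it is at most $-\frac12\log(1/\epsilon)+CL/K$, which is negative for large $K$. This fixes $K$ and completes the proof that $\sup\Psi\le0$.

### E. From planted to typical samples

We have shown that $\mathbb E\mathcal L^2\le e^{o(n)}$ and $\sum\mathbb E\mathcal L_{\boldsymbol\sigma}^2\le e^{-nS_\nu+o(n)}$, with $S_\nu>0$.

Under $\mathbb Q$ we have $Gw=\sqrt\theta\,y+\sqrt{1-\theta}\,g$, with $g$ standard Gaussian. So there are numbers $e_\theta$, tending to zero as $\theta\to1$, such that the planted labels lie whp in

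$$\mathcal A=\{\boldsymbol\sigma:\mathcal D_{\boldsymbol\sigma}\le e_\theta\sqrt n\}.$$

Fix $0<S'<S_\nu$ and let $j=\lceil e^{nS'}\rceil$. Then

$$\mathbb Q(|\mathcal A|<j)\le o_n(1)+\mathbb E\Big[\mathbf 1_{|\mathcal A|<j}\sum_{\boldsymbol\sigma\in\mathcal A}\mathcal L_{\boldsymbol\sigma}\Big]\le o_n(1)+\Big(j\sum_{\boldsymbol\sigma}\mathbb E\mathcal L_{\boldsymbol\sigma}^2\Big)^{1/2}\to0 .$$

Consequently $\mathbb P(|\mathcal A|\ge j)\ge\mathbb Q(|\mathcal A|\ge j)^2/\mathbb E\mathcal L^2\ge e^{-o(n)}$.

The $j$-th smallest of the numbers $\mathcal D_{\boldsymbol\sigma}$ is a 1-Lipschitz function of $G$. By Gaussian concentration it is at most $2e_\theta\sqrt n$ whp. Letting $\theta\to1$, we find that whp at least $j$ dichotomies have $\mathcal D_{\boldsymbol\sigma}=o(\sqrt n)$.

It remains to turn these into exact solutions. Fix $\iota>0$ and append an independent Gaussian matrix $G'$ with $n'\sim\iota n$ columns. We need a form of Kashin's theorem [17]: for some $c'>0$ independent of $n$, whp

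$$|G'^Te|+\|e\|_1\ge c'\sqrt n\quad\text{for all unit }e\in\mathbb R^{kp}.\tag{20}$$

To prove it, consider the unit vectors with $\|e\|_1\le c'\sqrt n$. On this set $g\cdot e\le c'b\sqrt n+(\sum_i(|g_i|-b)_+^2)^{1/2}$. For $b$ large and then $c'$ small, this is at most $\sqrt{n'}/2$ whp. Gordon's inequality then gives $|G'^Te|\ge\sqrt{n'}/3$ on the whole set, which proves (20).

By duality, (20) lets us write every vector of norm $o(\sqrt n)$ as $G'w'+e'$, with $|w'|$ and $\|e'\|_\infty$ both $o_n(1)$. For each of our $j$ dichotomies, apply this to $Gw-y$, where $y\in K_{\boldsymbol\sigma}$ and $|Gw-y|=\mathcal D_{\boldsymbol\sigma}$.

Normalize $(w,-w')$, and pass from Gaussian blocks to orthonormal frames as in Sec. III A. The fields become $y_\mu+o_n(1)(1+|y_\mu|)$, uniformly in $\mu$. Because $\kappa$ was enlarged, $y_\mu$ satisfies the original constraint (2) with slack at least $c''(1+|y_\mu|)$, where $c''>0$ does not depend on $n$. All $j$ dichotomies are therefore realized, at load $\alpha/(1+\iota)$.

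To obtain a given load $\alpha$, run the argument at load $(1+\iota)\alpha$ with $\eta/2$ in place of $\eta$, and take $\iota$ small. Continuity of $\Sigma$ and $S$, together with (11), gives the lower bound in (i). The last statement of Lemma 2, with $\varsigma,\iota\to0$, gives the lower bound in (iii). Theorem 1 is proved. ∎

## V. DISCUSSION

For small objects, the nonmonotonicity found in [4] is a property of typical samples. By Theorem 1 and (3), the entropy density grows until $\alpha\approx1/\epsilon$ and then decreases. The function $S$ leaves the mean-field curve only inside a narrow window, where it is given by (4).

The mean-field load overestimates the transition by $(1+o(1))\Delta/\epsilon$. The order of $\Delta$ is set by the dimension of the object, and its prefactor by the shape. This quantifies the weak dependence on geometry observed in [4].

For margin learning, the equation $\Phi_0(z)=0$ is the 1RSB formula of [4], with $z^{-2}$ as its free parameter. By Lemma 1(c), choosing $z$ to be the minimizer $z_*$ at $\alpha_0$ makes that formula correct up to $o(\Delta/\epsilon)$. This does not exclude the further symmetry breaking predicted in [6], but it bounds the effect of that breaking on the critical load.

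We have not treated large objects, shapes whose dimension grows with $n$, or the binary inputs used in the replica section of [4]. We also bound the difference $\alpha_+-\alpha_-$ by $o(\Delta/\epsilon)$ without proving that it vanishes at fixed size.

## Appendix A: Proof of Lemma 1

(a) Changing variable from $x$ to $d=d_\sigma$ gives

$$I_j=\sum_\sigma\mathbb E\int_0^\infty\phi(x_\sigma-\sigma d)\,(d/z)^je^{-d^2/2z^2}\,\mathrm dd .$$

The claims on $I_j$ and $\Theta_1$ follow from $\phi(0)(1-x^2/2)\le\phi(x)\le\phi(0)$ and $z\le C\epsilon$. Hence $\Phi_1(z)=\alpha z-\epsilon\alpha-\log z+O(\epsilon L)$. Minimizing this expression gives (3) and the estimate of $z_*$.

(b) For a solid shape, $T=AW(v)$ with $A\asymp L$. Rescaling $v$ and using dominated convergence,

$$\delta=\mathbb P\big(AW(v)<|x|\big)\sim(2\pi)^{-D/2}\operatorname{vol}\{W\le1\}\;\mathbb E|x|^D\,A^{-D}.\tag{A1}$$

The same computation with $T_0$ gives $\Delta\sim c_BL^{-D}$. Since $T\ge cL|v|$, we have $\mathbb Ee^{-b^2T^2}\le\min\{1,C(bL)^{-D}\}$ and $E(2)\le C\delta$. All the claims follow.

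For margin learning, $T\asymp L$ is deterministic, $\delta\sim\sqrt{2/\pi}\,e^{-T^2/2}/T$, and $\tau\asymp L^{-6}$. Thus $\tau E(1+\tau)\le C\tau T^4\delta=o(\delta)$, and the other claims are immediate.

(c) Here $T/T_0$ is a constant equal to $1+O(\tau)$. So $\delta\sim\Delta$, by (A1) for solid shapes and by $\tau T^2\to0$ for margin learning.

Let $\Omega(T,u)=f_++f_--[f]_m$, which lies in $[0,f_{\min}]$. Then

$$\Theta_1-\Theta_m=z\,\mathbb E\int\phi(x_0+zu)\,\Omega\,du .$$

Since $|x_0+zu|\le z(T+|u|)$, replacing $\phi$ by $\phi(0)$ costs at most $Cz^3E(1)=o(z\Delta)$.

By (6), $|\partial_T\Omega|\le2(T+|u|)f_{\min}$, so $|\partial_T\int\Omega\,du|\le4e^{-T^2/2}$. Replacing $T$ by $T_0$ therefore costs at most $Cz|\delta-\Delta|$. We obtain $\Theta_1-\Theta_m=z(\Delta_m+o(\Delta))$, which proves (c). ∎

## Appendix B: Gaussian average over two replicas

Fix two planted configurations, the second denoted by primes, and let $\mathcal L_1,\mathcal L_2$ be their likelihood ratios. Put $q=w\cdot w'$, $e=\lambda/|\lambda|$, $e'=\lambda'/|\lambda'|$ and $\tilde q=e\cdot e'$. Define $s_0,s,r$ from $q,\tilde q$ as in Sec. IV B.

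Let $Y=\sqrt\theta\,\mathsf P_VG+\sqrt{1-\theta}\,\xi$, with $\xi$ standard Gaussian in $V$. Define $Y'$ similarly, with independent noise. The pair $(\mathsf P_VG,Y)$ is exchangeable. So $\mathcal L_1$ is the density of $Y$ given $G$, divided by the density of $Y$, both evaluated at $yw^T$.

Given $Y$, the matrix $Y'$ is Gaussian in $V'$, with mean $\theta\mathsf P_{V'}Y$ and covariance $\mathsf C=I-\theta^2\mathsf P_{V'}\mathsf P_V\mathsf P_{V'}$. Hence

$$\mathbb E\mathcal L_1\mathcal L_2=(\det\mathsf C)^{-1/2}e^{(|y'|^2-\mathcal R)/2},$$

$$\mathcal R=\sup_{X\in V'}\Big\{2\operatorname{tr}X^T(y'w'^T-\theta yw^T)-|X|^2+\theta^2|\mathsf P_VX|^2\Big\}.$$

Matrices $aw'^T$ with $a\perp e,e'$ are eigenvectors of $\mathsf C$ with eigenvalue $s^2$. Matrices $e'b^T$ with $b\perp w,w'$ have eigenvalue $r^2$. At most three eigenvalues remain, each at least $1-\theta^2$. So $\det\mathsf C\ge(1-\theta^2)^3s^{2kp}r^{2n}$.

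To bound $\mathcal R$, take $X=aw'^T-\chi\lambda'(w'-qw)^T/s_0^2$, with any $\chi\ge0$. Then

$$|X|^2=|a|^2-2\chi\,a\cdot\lambda'+\chi^2|\lambda'|^2/s_0^2,$$

$$|\mathsf P_VX|^2=q^2|a|^2+\Big(s_0\,a\cdot e-\frac{\chi\,\lambda'\cdot e}{s_0}\Big)^2 .$$

Drop the nonnegative term $s_0^2(a\cdot e)^2$ and optimize over $a$. The result is

$$\mathcal R\ge\frac{|y'+\chi\lambda'-\theta qy-\theta^2\chi(\lambda'\cdot e)e|^2}{s^2}-2\chi\,\lambda'\cdot y'-\frac{\chi^2r^2}{s_0^2}|\lambda'|^2 .$$

Use this with $\chi=0$ and with the value of $\chi$ in Sec. IV B. We get $\mathcal R/p\ge\max(R_0,R_1)-o_n(1)$, evaluated at the joint empirical law $\hat\pi$ of the pairs $(\omega_\mu,\omega'_\mu)$.

Since $s^2,r^2\ge1-\theta^2$, the resulting exponent is continuous in $q\in[-1,1]$ and in the second moments of $\hat\pi$. The bound on fourth moments confines $\hat\pi$ to a weakly compact set, on which second moments are continuous. Both marginals of $\hat\pi$ tend to $\nu$.

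The overlap $q$ is independent of $\hat\pi$ and has density proportional to $(1-q^2)^{(n-3)/2}$. By Sanov's theorem [18], $\hat\pi$ satisfies a large deviation principle at speed $p$ with rate $\mathrm{KL}(\cdot\,\|\,\nu\otimes\nu)$, which equals $\mathcal I$ on couplings. Varadhan's upper bound on closed sets [18] now gives the first inequality of (13). The second follows by restricting to the closed set $\hat\pi(\sigma=\sigma')=1$. ∎
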